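# Approximate Dynamic Programming for Piecewise Affine Systems: Tight Worst-Case Bounds on the Number of Binary Variables in the Critic

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Approximate dynamic programming (ADP) for piecewise affine (PWA) systems replaces hybrid model predictive control (MPC) by a one-step problem containing a mixed-integer encoding of a state-value critic. We determine how few binary variables this critic can have. We consider continuous PWA systems with $s$ modes and polytopic constraints whose optimal cost is at most $\gamma$ times the state cost. Every policy that is greedy for the critic must be safe and within a factor $\alpha$ of optimal. For fixed $\alpha,\gamma>1$, the worst-case number of binary variables is $N\log_2s+O(1)$, where $N$ is an explicit integer close to $\alpha\gamma\ln\frac{\alpha}{\alpha-1}$. Hybrid MPC with a free final time attains this number. The lower bound holds with four states and one input, and it allows arbitrarily many continuous variables and convex constraints. For large $s$ and $\gamma$, order $\gamma\log s$ variables remain necessary if only safety and convergence are required and unbounded integers are admitted. Finally, the stability conditions of He et al. for value iteration started at zero can force a further factor of order $\ln\gamma$.

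***Index Terms*—** Approximate dynamic programming, piecewise affine systems, mixed-integer programming, lower bounds.

## I. INTRODUCTION

### A. Backgrounds

Hybrid MPC selects a mode of a PWA system at each predicted time step, so its number of binary variables grows linearly with the horizon [2]. He, Shi, van den Boom, and De Schutter [1] proposed to learn a PWA critic offline and to look only one step ahead online. They give conditions for stability, safety, and sub-optimality in terms of the accuracy of the critic. A main advantage claimed for their implicit controller is that its mixed-integer linear program (MILP) has fewer integer variables than that of hybrid MPC. In their pendulum example, 28 binary variables are reduced to 20 or 7, depending on the approximator.

The critic contributes binary variables of its own, and the analysis in [1] does not bound their number. A better architecture or training method might make it much smaller. In particular, a critic only has to rank successor states correctly, and it need not resemble the value function. This paper determines how far such improvements can go in the worst case.

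### B. Related work

*Complexity of value functions:* The closest lower bound is due to Dong et al. [3]. They construct discounted problems with simple piecewise linear dynamics in which every near-optimal policy or $Q$-function has exponentially many affine pieces in the effective horizon. This implies a linear lower bound, with an unspecified constant, on the number of rectified linear units (ReLUs). Lyapunov functions of switched linear systems can also need arbitrarily many pieces [4].

Counting affine pieces does not bound the number of integer variables, because a convex critic needs none. Indeed, Cordiano et al. [5] recently showed that even a linear system, whose value function is convex, can produce infinitely many pieces.

*Mixed-integer representability:* The midpoint lemma of Lubin et al. [6] bounds the number of integer variables needed to describe a given set. Bounds for formulations of limited size are given in [7]. In our problem no set or function is prescribed, and only the closed-loop behavior is constrained. We use a variant of the argument of [6] in Section IV-A. Our main example uses an iterated sawtooth map, as in [3], [8].

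*Horizon bounds for MPC:* Under a cost bound with constant $\gamma$, the standard stabilizing horizon without terminal ingredients has order $\gamma\ln\gamma$ [9], [10]. Order $\gamma$ suffices if several inputs are applied per optimization [9]. A free final time combined with a large terminal weight is used in contraction-based MPC [11]. Our upper bound is a short analysis of a controller of that type. Horizon bounds alone do not limit a critic, which is designed offline with full knowledge of the system.

### C. Methods and contributions of this paper

We construct systems in which the controller must locate one of exponentially many good states, whose advantage appears only many steps later. We then show that one convex piece of a critic can guide the controller to very few of them.

All results concern the class defined in Section II, and guarantees are required for every minimizer of the one-step problem. The contributions are as follows.

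1. We determine the exact coefficient of $\log_2s$ in the worst-case number of binary variables of an $\alpha$-suboptimal critic. An MPC value function attains it, and combining a critic with a longer look-ahead does not reduce it.
2. For large $s$ and $\gamma$, we show that safety and convergence alone require $\Theta(\gamma\log s)$ integer variables in the worst case, even if these are unbounded.
3. We show that a critic satisfying the stability conditions of [1, Theorem 2] with zero initialization can need order $\gamma\ln\gamma\log s$ binary variables. Thus, a factor $\ln\gamma$ can be saved on this count in the worst case, and no more.

## II. PRELIMINARIES

*Notations:* The projection onto $[a,b]$, applied componentwise, is $\mathrm{sat}_{[a,b]}$. The $j$-fold composition of a map $Z$ is $Z^j$. Convex functions may take the value $+\infty$. For a given $\lambda\in(0,1]$, we write $\Lambda_m=\sum_{t=0}^m\lambda^t$.

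### A. Optimal control of PWA systems

Consider the system $x_{t+1}=f(x_t,u_t)$ with stage cost $l$. A trajectory is admissible if its states lie in $X$ and its inputs lie in $U$. Let $J^*(x)$ be the least value of $\sum_{t\ge0}l(x_t,u_t)$ over admissible trajectories from $x$, and let $J_\pi(x)$ be the cost of a policy $\pi$.

**Assumption 1.**

- *Constraints:* $X$ and $U$ are polytopes containing the origin.
- *Dynamics:* $f$ is continuous and $f(0,0)=0$. The set $X\times U$ is a union of at most $s$ polytopes, called modes, on each of which $f$ is affine.
- *Stage cost:* $l(x,u)=\|Qx\|+\|Ru\|$, with 1- or $\infty$-norms and matrices of full column rank. We write $\ell(x)=l(x,0)$.

**Assumption 2.** $J^*(x)\le\gamma\ell(x)$ for all $x\in X$.

Assumption 2 is the cost bound of [1, Lemma 2(i)], imposed on $J^*$ throughout $X$. We denote by $\mathcal P(s,\gamma)$ the class of problems, of any dimension, that satisfy both assumptions. Optimal trajectories exist by compactness. In all our examples, every state can also be steered to the origin in finite time, as assumed in [1].

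### B. Critics and their mixed-integer formulations

A critic is a function $V$ of the state with values in $(-\infty,+\infty]$. The implicit controller of [1] applies

$$\pi(x)\in\arg\min_{u\in U}\ l(x,u)+V(f(x,u)).\tag{1}$$

We call the minimizers in (1), and the policies that select them, *greedy*. A critic is *safe* if, at every $x\in X$, greedy inputs exist and all of them keep the state in $X$. A safe critic is

- *convergent* if every greedy policy drives every initial state in $X$ to the origin asymptotically;
- *$\alpha$-suboptimal* if every greedy policy satisfies $J_\pi\le\alpha J^*$ on $X$.

The second property implies the first. As in [1], the guarantees may not depend on how the solver breaks ties.

A critic has a *formulation with $b$ binary variables* if

$$V(x)=\inf\{\varphi(x,\xi,\sigma)\mid \xi\in\mathbb R^{n_\xi},\ \sigma\in\{0,1\}^b\}\tag{2}$$

for some $n_\xi$ and some jointly convex $\varphi$. Replacing $\{0,1\}^b$ by $\mathbb Z^b$ defines a *formulation with $b$ integer variables*. Definition (2) covers the encodings in [1] of ReLU networks and of differences of max-affine functions, as well as convex quadratic and conic encodings.

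A critic of the form (2) is a minimum of $2^b$ convex functions. Conversely, a minimum of $K$ polyhedral convex functions $V_i$ with bounded domains has an MILP formulation with $\lceil\log_2K\rceil$ binary variables (cf. [12]). To obtain it, assign distinct vertices $\sigma_i$ of the unit cube to the functions. Then let the epigraph of $\varphi$ be the convex hull of the sets $\{(x,\sigma_i,t)\mid t\ge V_i(x)\}$. This formulation is also valid for $\sigma\in\mathbb Z^b$.

## III. THE NUMBER OF BINARY VARIABLES

### A. Main result

Let $b^*(s,\gamma,\alpha)$ be the least $b$ such that every problem in $\mathcal P(s,\gamma)$ has an $\alpha$-suboptimal critic with $b$ binary variables. For $\alpha,\gamma>1$, define

$$\lambda=1-\frac1{\alpha\gamma},\qquad N=\left\lceil\frac{\ln(1-1/\alpha)}{\ln\lambda}\right\rceil-2.\tag{3}$$

Since $\Lambda_m=\alpha\gamma(1-\lambda^{m+1})$, the number $N\ge0$ is the largest integer with $\Lambda_N<\gamma$. For $0\le m\le N$, put

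$$\eta_m=1-\Lambda_m/\gamma,\qquad T_m=\lceil\alpha\gamma\ln(2/\eta_m)\rceil .$$

For $s\ge44$, let $q_s$ be the largest odd integer with $13q_s+5\le s$. Then $q_s\ge3$ and $q_s>s/24$.

**Theorem 1.** Let $\alpha,\gamma>1$.

(i) For $s\ge2$, every problem in $\mathcal P(s,\gamma)$ has an $\alpha$-suboptimal critic with an MILP formulation using at most $N\log_2s+2$ binary variables. Its greedy policies are exponentially stabilizing on $X$.

(ii) For $s\ge44$ and $1\le m\le N$, there is a problem in $\mathcal P(s,\gamma)$, with four states and one input, that has the following property. If an $\alpha$-suboptimal critic is a minimum of $K$ convex functions, then

$$\log_2K>m\log_2q_s-2\log_2(2T_m).\tag{4}$$

(iii) For fixed $\alpha$ and $\gamma$, as $s\to\infty$,

$$b^*(s,\gamma,\alpha)=N\log_2s+O(1).$$

For fixed $\alpha$, as $\min\{s,\gamma\}\to\infty$,

$$b^*(s,\gamma,\alpha)=(1+o(1))\,\alpha\gamma\ln\!\Big(\frac{\alpha}{\alpha-1}\Big)\log_2s .$$

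All proofs are given in the Appendix. The next two subsections describe the critic in (i) and the system in (ii).

### B. A critic that attains the bound

For $x\in X$, let

$$V(x)=\min\Big\{\sum_{t=0}^{\tau-1}l(x_t,u_t)+\alpha\gamma\,\ell(x_\tau)\Big\},\tag{5}$$

where the minimum is over $\tau\in\{0,\dots,N\}$ and admissible trajectories $x_0=x,\dots,x_\tau$. Outside $X$, let $V=+\infty$.

With this critic, (1) is hybrid MPC with a free final time of at most $N+1$. It involves no learning and no precomputed control Lyapunov function.

### C. A system that forces the bound

Fix an odd $q\ge3$, an integer $m\ge1$, and any $\lambda\in(0,1]$ and $\rho>0$. Put $\delta=2q^{-m}$ and $Z(y)=\operatorname{dist}(qy,2\mathbb Z)$. The map $Z$ has $q$ affine pieces on $[0,1]$, and

$$Z^j(y)=\operatorname{dist}(q^jy,2\mathbb Z).\tag{6}$$

For $z=(a,y,c)\in[0,1]^3$ and $v\ge0$, define

$$(a^+,y^+,c^+)=\begin{cases}
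\big(a,\ Z(y),\ \min\{2c,1-v\}\big),&0\le v\le1,\\
\big(a,\ \mathrm{sat}_{[a-2+v,\,a+2-v]}Z(y),\ 0\big),&1\le v\le2,\\
\big(a,\ a,\ 2^{-m}(v-2)\big),&2\le v\le3,\\
\big(a',\ a',\ 2^{-m}\big),&v\ge3,
\end{cases}\tag{7}$$

where $a'=\max\{0,\ a-\delta\min\{v-3,1\}\}$. Let

$$\theta=y^++2-2c^+,\qquad F(z,v)=\mathrm{sat}_{[0,\theta]}(1,a^+,y^+,c^+).$$

The problem $\Sigma(q,m,\lambda,\rho)$ has the constraints and cost

$$X=\{(r,rz)\mid r\in[0,1],\ z\in[0,1]^3\},\quad U=[0,4],\quad l(x,u)=\|x\|_\infty+\rho|u|.$$

Its dynamics are

$$f\big((r,rz),u\big)=\lambda rF(z,u/r)\quad\text{for }r>0,\qquad f(0,u)=0.\tag{8}$$

Note that $\ell(x)=r$ on $X$. We write $v=u/r$ and $e(a)=(1,a,a,2^{-m})$.

The variable $a$ is an address, $y$ runs a test on this address, and $c$ is a clock. From $e(a)$, the zero input brings the state to the origin in $m$ steps if $a$ is an even multiple of $q^{-m}$. If $a$ is an odd multiple, the state only shrinks at the rate $\lambda$. At any time, an input $v\in[3,4]$ lowers the address by up to $\delta$ and restarts the test. The first three cases of (7) connect these two actions continuously without allowing the test to be falsified.

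**Lemma 1.** The problem $\Sigma(q,m,\lambda,\rho)$ satisfies Assumption 1 with at most $13q+5$ modes. Moreover, $f(x,u)\in X$ and $\ell(f(x,u))\le\lambda\ell(x)$ on $X\times U$. Every state can be steered to the origin in $m+1$ steps, and $J^*\le(\Lambda_m+4\rho)\ell$.

**Lemma 2.** Let $V$ be a safe critic for $\Sigma(q,m,\lambda,\rho)$. Suppose that, for each $r\in(0,1]$, the function $a\mapsto V(re(a))$ is a minimum of $K$ convex functions on $[0,1]$. Let $T\ge1$ be an integer with $4KT^2\le q^m$. Then some greedy policy has a trajectory with $\ell(x_t)=\lambda^t$ for $t=0,\dots,T$.

**Remark 1.** No input violates the state constraint in this example, so the choice of penalty function plays no role. The position of the origin on the boundary of $X$ is also inessential. To work on $[-1,1]^4\times[-4,4]$, first replace $x_1$ by $r=\max\{x_1,0\}$, project the other states onto $[0,r]$, and replace $u$ by $\max\{u,0\}$. The number of modes becomes at most $54(13q+5)+1$, and the rest of both lemmas is unchanged.

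### D. Discussions on the lower bound

*Longer look-ahead:* One may divide the work between a prediction horizon and a learned terminal cost. Each additional step then lowers the bound by only the $\log_2s$ binary variables needed to select its mode.

**Corollary 1.** Consider MPC for the problem in Theorem 1(ii), with horizon $p\ge1$ and a nonnegative, lower semicontinuous terminal cost that has $b$ binary variables. If every resulting policy satisfies $J_\pi\le\alpha J^*$, then

$$(p-1)\log_2s+b>m\log_2q_s-2\log_2(2T_m).$$

*Undersized critics:* Below about $\gamma\log_2q_s$ binary variables, the loss grows exponentially with the number of missing variables.

**Corollary 2.** For $s\ge44$ and $\gamma>2$, there is a single problem in $\mathcal P(s,\gamma)$ on which, for every $\alpha>1$, every $\alpha$-suboptimal critic with $b$ binary variables satisfies

$$2^b>\frac{q_s^{\lceil\gamma\rceil-2}}{(2\alpha\gamma)^2}.\tag{9}$$

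For a ReLU critic with $L$ hidden layers of width $w$, (9) also holds with $(w+1)^L$ in place of $2^b$.

## IV. STABILITY AND SAFETY ANALYSIS

### A. General integer variables

The good addresses in Section III-C form an arithmetic progression, which one general integer variable can describe. A second example shows that such variables do not change the order of the worst case. It also removes the requirement of near-optimality. Unlike the first example, it uses the state constraint, which leaves only finitely many safe inputs at each nonzero state.

**Theorem 2.** There is an absolute constant $c_0$ with the following property. Let $\kappa,m\ge1$ be integers and let $s\ge c_04^\kappa$.

(i) If $2m+3<\gamma$, there is a problem in $\mathcal P(s,\gamma)$ on which every convergent critic needs at least $\kappa m/\log_23$ integer variables.

(ii) If $\gamma>1$, $1<\alpha<3/2$, and $m+2\le(\gamma-1)\ln\frac1{2(\alpha-1)}$, there is a problem in $\mathcal P(s,\gamma)$ on which every $\alpha$-suboptimal critic needs at least $\kappa m/\log_23$ integer variables.

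Both problems have six states and one input.

For sufficiently large $\alpha$, the value of $\lambda$ in (3) gives $\Lambda_{\lfloor\gamma\rfloor}>\gamma$, and hence $N\le\gamma-1$. By Theorem 1(i), safety and exponential stability can therefore always be achieved with at most

$$(\gamma-1)\log_2s+2\tag{10}$$

binary variables. Together with Theorem 2, this settles the order of the worst-case number of integer variables for $s\ge4c_0$ and $\gamma\ge6$. It is $\Theta(\gamma\log s)$ for convergence, and $\Theta(\gamma\log(1/\varepsilon)\log s)$ for $(1+\varepsilon)$-suboptimality with $0<\varepsilon\le1/8$.

### B. Stability conditions based on approximation accuracy

Let $J_j$ be the value iterates of [1] started at zero. The stability guarantee of [1, Theorem 2(i)] for a critic $\hat J$ uses an index $k\ge1$, a set $\Omega\subseteq X$, and constants $\gamma'>0$ and $\beta,\zeta\in(0,1)$. When all states in $X$ are feasible, its hypotheses include

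$$\begin{gathered}
J_j\le\gamma'\ell\ \text{ for all }j\quad\text{and}\quad J_k-J_{k-1}\le\beta\ell\quad\text{on }X,\\
|\hat J-J_{k-1}|\le\zeta J_{k-1}\ \text{ on }\Omega,\qquad(1+\zeta)(1-\beta)>\max\{2\zeta\gamma',1\}.
\end{gathered}\tag{11}$$

**Theorem 3.** For $s\ge44$ and $\gamma\ge5$, there is a problem in $\mathcal P(s,\gamma)$ with the following property. If $\hat J$ satisfies (11) and $\Omega$ contains a neighborhood of the origin in $X$, then $\hat J$ needs at least

$$\lfloor(\gamma-1)\ln(\gamma/3)\rfloor\log_2q_s-1$$

binary variables.

By (10), the additional factor $\ln\gamma$ comes from conditions (11) and is not needed for stability.

## V. CASE STUDY

The following numbers are evaluations of the bounds, not simulation results. Table I lists the coefficient $N$ in Theorem 1.

**TABLE I.** Worst-case number of binary variables per unit of $\log_2s$, as $s\to\infty$.

| | $\alpha=1.1$ | $\alpha=2$ | $\alpha=10$ |
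|---|---|---|---|
| $\gamma=5$ | 10 | 5 | 4 |
| $\gamma=10$ | 24 | 12 | 9 |
| $\gamma=20$ | 50 | 26 | 20 |

For a fixed number of modes, take $s=44$, $\gamma=50$, and $\alpha=2$ in Corollary 2. The right-hand side of (9) is $3^{48}/40000>2^{60}$. Any critic that keeps the cost of this four-state system within twice the optimum thus needs at least 61 binary variables. A ReLU critic with two hidden layers, the architecture used in [1], needs width above $10^9$.

## VI. CONCLUSIONS AND FUTURE WORK

Over the class $\mathcal P(s,\gamma)$, no state-value critic improves on hybrid MPC with a free final time in the leading term of the worst-case number of binary variables. A larger saving must exploit structure of the plant beyond its dimension, its number of modes, and the cost bound.

The results have three limitations. They count variables in a formulation of the critic and do not bound solution times. They do not cover explicit actors or state-action critics. Finally, the examples have input-dependent modes and coefficients as small as $q^{-m}$. The exact constants for convergence alone and for general integer variables are not determined here, nor is the worst case for systems whose modes depend only on the state.

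## APPENDIX: TECHNICAL PROOFS

### A. Proof of Lemma 1

The cases in (7) take values in $[0,1]^3$ and agree at $v=1,2,3$. Hence $F$ is continuous and $\theta\ge0$. The components of $F$ lie in $[0,1]$, and the first is the largest. It follows that $f(x,u)\in X$ and $\ell(f(x,u))\le\lambda r$. The last bound also gives continuity of $f$ at $r=0$.

We count the affine pieces of $F$. For $v\in[0,1]$, there are $q$ cases for $Z$ and two for $c^+$. There are five cases for the saturation: either $\theta\ge1$, or $\theta\le1$ and each of $a^+,c^+$ lies above or below $\theta$. Here we used that $y^+\le\theta$ always holds. This gives $10q$ pieces.

For $v\ge1$, we have $c^+\le1/2$, so $\theta\ge1$. The other three cases of (7) then give at most $3q$, $1$, and $4$ pieces. Under (8), each piece becomes a polyhedral cone in $(x,u)$ on which $f$ is linear. Thus there are at most $13q+5$ modes.

Given $x=(r,rz)$ with $r>0$, put $g=\delta\lfloor a/\delta\rfloor$. Some input $u\in[3r,4r]$ gives $x_1=\lambda re(g)$. Apply the zero input afterwards. The $j$th zero input produces $(a^+,y^+,c^+)=(g,Z^j(g),2^{j-m})$, with $\theta\ge1$ for $j<m$. For $j=m$, (6) gives $y^+=0$, and $c^+=1$. Hence $\theta=0$ and $x_{m+1}=0$. The total cost is at most $(\Lambda_m+4\rho)r$. ∎

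### B. Proof of Lemma 2

*1) Trapped states.* Call $z=(a,y,c)$ *trapped* if $a$ is an odd multiple of $q^{-m}$ and one of the following holds:

- $c=0$;
- $y=Z^j(a)$ and $c\le2^{j-m}$ for some integer $j\ge0$.

Every trapped $z$ satisfies $y+2-2c\ge1$. This is clear if $c\le1/2$. Otherwise $j\ge m$, so $q^ja$ is an odd integer and $y=1$ by (6).

Let $z$ be trapped. By (7), $z^+=(a^+,y^+,c^+)$ is trapped with address $a$ if $v\le3$. It is trapped with address $a-\delta$ if $v\ge4$ and $a>\delta$. In both cases $\theta\ge1$, so

$$f\big(r(1,z),u\big)=\lambda r(1,z^+).\tag{12}$$

*2) Greedy inputs.* For $r\in(0,1]$, define

$$W^r(a')=V(\lambda re(a'))-\rho ra'/\delta,\qquad a'\in[0,1].$$

This is a minimum of $K$ convex functions $W_i^r$. For each $i$ such that $W_i^r$ attains its minimum on $[0,1]$, select one minimizer. Let $S_r$ be the set of selected points, so that $|S_r|\le K$.

Consider a state $r(1,a,y,c)$ with $a>\delta$ and $S_r\cap(a-\delta,a)=\emptyset$. We claim that it has a greedy input with $v\notin(3,4)$.

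If the minimum in (1) is $+\infty$, all inputs are greedy. Otherwise, suppose that some $v\in(3,4)$ is greedy. All inputs with $v\in[3,4]$ belong to $U$. On them, the objective of (1) equals

$$r+\rho r(3+a/\delta)+W^r(a'),\qquad a'=a-\delta(v-3).$$

Thus an interior point $a'$ minimizes $W^r$ over $[a-\delta,a]$. Choose $i$ with $W_i^r(a')=W^r(a')$. Since $W_i^r\ge W^r$, the point $a'$ is a local minimizer of $W_i^r$, and hence a global one.

The selected minimizer of $W_i^r$ lies outside $(a-\delta,a)$. By convexity, some endpoint $\bar a\in\{a-\delta,a\}$ also minimizes $W_i^r$. Therefore

$$W^r(\bar a)\le W_i^r(\bar a)=W^r(a'),$$

so $v=3$ or $v=4$ is greedy. This proves the claim.

*3) The initial state.* Consider the disjoint intervals

$$I_j=\big((2j-1)q^{-m},\ (2j+1)q^{-m}\big),\qquad j=1,\dots,(q^m-1)/2.$$

The set $S=\bigcup_{t=0}^{T-1}S_{\lambda^t}$ meets at most $KT$ of them. Since $q^m$ is odd,

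$$(KT+1)T\le2KT^2\le(q^m-1)/2.$$

Hence some block of $T$ consecutive intervals avoids $S$. Let $a_0$ be its right endpoint and let $x_0=e(a_0)$.

Take a greedy policy that chooses $v\notin(3,4)$ whenever possible. By induction using parts 1 and 2, for each $t\le T$ we have $x_t=\lambda^t(1,z_t)$, where $z_t$ is trapped with address $a_0-j\delta$ for some $0\le j\le t$. Indeed, for $t<T$ this address is the right endpoint of an interval in the block, so the claim and (12) apply. ∎

### C. Proof of Theorem 1

*1) Upper bound.* Let $V$ be given by (5). Fixing $\tau$ and the mode sequence leaves a parametric linear program. Hence $V$ is a minimum of at most $\sum_{\tau=0}^Ns^\tau\le2s^N$ polyhedral convex functions with domains in $X$. Section II-B gives the stated number of binary variables.

Let $\Gamma V(x)$ be the minimum in (1), which is attained. For $x\in X$, it equals (5) with $\tau$ ranging over $\{1,\dots,N+1\}$. We first show that

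$$\Gamma V\le\alpha J^*\quad\text{on }X.\tag{13}$$

Along an optimal trajectory from $x$, put

$$D_\tau=\alpha J^*(x)-\sum_{t<\tau}l(x_t,u_t).$$

Then $D_\tau\ge(\alpha-1)J^*(x)$ for all $\tau$. Assumption 2 gives $\alpha\gamma\ell(x_0)\ge D_0$. If (13) fails at $x$, then $\alpha\gamma\ell(x_\tau)>D_\tau$ for $\tau=1,\dots,N+1$. Since $D_{\tau+1}\le D_\tau-\ell(x_\tau)$, we obtain

$$D_{N+2}<\lambda^{N+2}\alpha J^*(x)\le(\alpha-1)J^*(x),$$

where the last step uses (3). This contradiction proves (13).

Next, $\Gamma V\le V$ on $X$. If the minimum in (5) is attained with $\tau\ge1$, the same trajectory is feasible for $\Gamma V$. If it is attained with $\tau=0$, then $\Gamma V\le\alpha J^*\le\alpha\gamma\ell=V$.

Let $u$ be greedy at $x\in X$ and let $x^+=f(x,u)$. By (13), $V(x^+)$ is finite, so $x^+\in X$. Moreover,

$$l(x,u)+\Gamma V(x^+)\le l(x,u)+V(x^+)=\Gamma V(x).$$

Summing along the closed loop gives $J_\pi\le\Gamma V\le\alpha J^*$. Since $\ell\le\Gamma V\le\alpha\gamma\ell$, we also have $\Gamma V(x^+)\le\lambda\Gamma V(x)$. This proves exponential stability.

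*2) Lower bound.* Take $\Sigma(q_s,m,\lambda,\gamma\eta_m/8)$ with $\lambda$ from (3). Lemma 1 gives $J^*\le\gamma(1-\eta_m/2)\ell$, so the problem lies in $\mathcal P(s,\gamma)$.

If (4) fails, then $4KT_m^2\le q_s^m$. Lemma 2 provides a greedy policy and a state with $\ell(x_0)=1$ and $J_\pi(x_0)\ge\Lambda_{T_m}$. Since $\lambda^{T_m}\le e^{-T_m/(\alpha\gamma)}\le\eta_m/2$,

$$J_\pi(x_0)\ge\alpha\gamma(1-\lambda^{T_m+1})>\alpha\gamma(1-\eta_m/2)\ge\alpha J^*(x_0).$$

Thus the critic is not $\alpha$-suboptimal.

*3) Asymptotics.* Apply (4) with $K=2^b$ and $\log_2q_s>\log_2s-5$. The choice $m=N$ gives the first formula in (iii). If $N=0$, part (i) suffices.

For the second formula, $N\sim\alpha\gamma\ln\frac\alpha{\alpha-1}$ as $\gamma\to\infty$. Take $m=N-1$. Then

$$\eta_{N-1}>\lambda^N/\gamma>(1-1/\alpha)/\gamma,$$

so $\log T_{N-1}=O(\log\gamma)$. The upper and lower bounds therefore agree up to a factor $1+o(1)$. ∎

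### D. Proofs of Corollaries 1 and 2

For Corollary 1, let $V$ be the optimal value of the last $p-1$ stages together with the terminal cost. Fixing their modes and the binary variables of the terminal cost leaves a convex problem. Hence $V$ is a minimum of at most $s^{p-1}2^b$ convex functions. By compactness and lower semicontinuity, its greedy inputs are exactly the first inputs of optimal MPC solutions. Now apply (4).

For Corollary 2, take $m=\lceil\gamma\rceil-2$ and the problem $\Sigma(q_s,m,1,(\gamma-m-1)/4)$. It lies in $\mathcal P(s,\gamma)$ by Lemma 1. With $T=\lfloor\alpha\gamma\rfloor$, the trajectory in Lemma 2 would cost at least $T+1>\alpha\gamma\ge\alpha J^*(x_0)$. Thus $4KT^2>q_s^m$, and $K=2^b$ gives (9).

On a segment, each ReLU layer of width $w$ divides each existing affine piece into at most $w+1$ pieces. An affine piece extended by $+\infty$ is convex. Hence Lemma 2 also applies with $K=(w+1)^L$. ∎

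### E. Proof of Theorem 2

*1) The system.* In this proof, let $q=4^\kappa$ and $\delta=q^{-m}$. For an integer $i\ge0$, obtain $\mathrm{rd}(i)$ by replacing the base-4 digits $0,1$ by $0$ and the digits $2,3$ by $3$.

For $z=(a,y,h,c)\in[0,1]^4$, define the following commands, where $d=0,\dots,q-1$.

| $j$ | Name | Condition | $A_j(z)$ |
|---|---|---|---|
| $0$ | restart | none | $(1,a,a,\delta/2,1)$ |
| $1$ | jump | $c=\delta$ | $(1,h,h,\delta/2,1)$ |
| $2$ | stop | $c=\delta,\ a=h$ | $(0,0,0,0,0)$ |
| $3+d$ | read $d$ | $c\ge q\delta$ | $(1,\ a,\ qy-d,\ h+c\,\mathrm{rd}(d)/q,\ c/q)$ |

Command $j$ is *enabled* if its condition holds and $A_j(z)\in[0,1]^5$. This amounts to at most 14 linear inequalities. Let $P_j(z)\ge0$ be their largest violation. For $|v-j|\le1/2$, put

$$F(z,v)=\Big(\mathrm{sat}_{[0,\,1-2|v-j|]}A_j(z),\ \ \min\{1,\ 2|v-j|+P_j(z)\}\Big).$$

At half-integers this equals $(0,0,0,0,0,1)$, and we use the same value for $v\ge q+5/2$. Thus $F$ is continuous. Each command contributes a number of affine pieces bounded by an absolute constant, so $F$ has at most $c_0q$ pieces.

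Let $X=\{(r,rz,0)\mid r\in[0,1],\ z\in[0,1]^4\}$, $U=[0,q+2]$, and $l(x,u)=\|x\|_\infty+\rho|u|$. Define $f=\lambda rF(z,u/r)$ for $r>0$ and $f=0$ for $r=0$. Assumption 1 holds as in Appendix A.

For $r>0$, the successor lies in $X$ exactly when $u=jr$ for an enabled command $j$. It then equals $\lambda r(A_j(z),0)$.

*2) Safe trajectories.* For integers $0\le i<q^m$, put $a_i=(i+1/2)\delta$ and

$$e_i=(1,a_i,a_i,\delta/2,1,0),\qquad \bar e_i=(1,a_i,1/2,a_{\mathrm{rd}(i)},\delta,0).$$

Starting from $e_i$, the number $qy$ is never an integer during the first $m$ reads. At each of these steps, the only enabled commands are therefore restart and the read of the next base-$q$ digit of $i$. After $m$ reads the state is $\lambda^m\bar e_i$. There, restart and jump are enabled, no read is enabled, and stop is enabled exactly when $\mathrm{rd}(i)=i$.

From any state, one can restart, read $m$ digits of $a$, and jump. This reaches a multiple of some $e_g$ with $\mathrm{rd}(g)=g$. Another $m$ reads and a stop reach the origin. Hence

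$$J^*\le\Lambda_{2m+2}\big(1+\rho(q+2)\big)\ell.\tag{14}$$

*3) Comparisons forced on the critic.* We show in both cases that restart is not greedy at $\bar e_i$ when $\mathrm{rd}(i)\ne i$.

For (i), take $\lambda=1$. By (14), Assumption 2 holds for small $\rho$. If restart were greedy at $\bar e_i$, a greedy policy choosing it there would remain forever among the $m+1$ states on the path from $e_i$ to $\bar e_i$. This contradicts convergence.

For (ii), take $\lambda=1-1/\gamma$. Restarting forever shows that $J^*\le\gamma\ell$. A jump, $m$ reads, and a stop give

$$J^*(\bar e_i)\le\Lambda_{m+1}\big(1+\rho(q+2)\big).$$

After a restart at $\bar e_i$, a safe trajectory needs at least $m$ reads, a jump, and $m$ more reads before it can stop. Its cost is therefore at least

$$\Lambda_{2m+2}=\Lambda_{m+1}+\lambda^{m+2}\Lambda_m>\Lambda_{m+1}\big(1+\lambda^{m+2}/2\big)\ge\alpha\Lambda_{m+1}.$$

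The last step uses $\lambda\ge e^{-1/(\gamma-1)}$ and the hypothesis on $m$. For small $\rho$, this cost exceeds $\alpha J^*(\bar e_i)$, so restart is not greedy.

In both cases the critic is safe, so the greedy command at $\bar e_i$ is jump. Since restart has zero input cost,

$$V(\lambda e_{\mathrm{rd}(i)})+\rho<V(\lambda e_i)\qquad\text{whenever }\mathrm{rd}(i)\ne i.\tag{15}$$

*4) Counting.* Let $C$ be the set of the $2^{\kappa m}$ integers in $[0,q^m)$ whose base-4 digits lie in $\{0,3\}$. For distinct $g,g'\in C$, put $i=(2g+g')/3$. The digit pairs $(0,0),(0,3),(3,0),(3,3)$ of $(g,g')$ give the digits $0,1,2,3$ of $i$. Thus $i$ is an integer and $\mathrm{rd}(i)=g\ne i$. In particular, (15) shows that $V(\lambda e_g)$ is finite for all $g\in C$.

Suppose that $V$ has a formulation with $b$ integer variables. For each $g\in C$, choose $\xi_g$ and $\sigma_g\in\mathbb Z^b$ with

$$\varphi(\lambda e_g,\xi_g,\sigma_g)\le V(\lambda e_g)+\rho.$$

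If $3^b<|C|$, two distinct $g,g'\in C$ satisfy $\sigma_g\equiv\sigma_{g'}\pmod3$. Label them so that $V(\lambda e_g)\ge V(\lambda e_{g'})$, and let $i=(2g+g')/3$.

Then $(2\sigma_g+\sigma_{g'})/3$ is an integer vector and $e_i=(2e_g+e_{g'})/3$. Convexity of $\varphi$ gives $V(\lambda e_i)\le V(\lambda e_g)+\rho$, contradicting (15). Hence $3^b\ge2^{\kappa m}$. ∎

### F. Proof of Theorem 3

Let $q=q_s$, $\lambda=1-1/\gamma$, and $m=\lfloor(\gamma-1)\ln(\gamma/3)\rfloor\ge1$. Then $\lambda^m\ge3/\gamma$. Consider $\Sigma(q,m,\lambda,\gamma)$. The zero input shows that $J^*\le\gamma\ell$.

Since $X$ is invariant, the penalties of [1] vanish, and $J_j$ is the optimal $j$-step cost. Fix $r>0$ with $re(a)\in\Omega$ for all $a\in[0,1]$.

If $a$ is an even multiple of $q^{-m}$, the zero input reaches the origin in $m$ steps. Hence

$$J_j(re(a))\le\gamma(1-\lambda^m)r.\tag{16}$$

If $a$ is an odd multiple, then

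$$J_j(re(a))=\gamma(1-\lambda^j)r.\tag{17}$$

Indeed, by (12) we have $\ell(x_t)=\lambda^tr$ up to and including the first time $t$ with $v>3$. Such an input costs more than $3\gamma\lambda^tr$, which exceeds the entire remaining cost of the zero input.

Equation (17) and conditions (11) imply $\gamma'\ge\gamma$ and $\lambda^{k-1}\le\beta$. The last inequality in (11) then gives $\beta<\zeta<1/\gamma$, so that $\lambda^m>3\zeta$. At odd multiples we obtain

$$\hat J(re(a))\ge(1-\zeta)(1-\beta)\gamma r>(1-2\zeta)\gamma r.$$

At even multiples, (16) gives

$$\hat J(re(a))\le(1+\zeta)(1-\lambda^m)\gamma r<(1-2\zeta)\gamma r.$$

Write $\hat J$ as a minimum of $2^b$ convex functions. An odd multiple lies between any two even multiples, so none of these functions can attain the minimum at two even multiples. There are $(q^m+1)/2$ even multiples in $[0,1]$, and therefore $b\ge m\log_2q-1$. ∎
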